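# CONSTANT-FACTOR OPTIMIZATION OF MEAN-SQUARE ERROR IN NOISY LINEAR ESTIMATION WITH ARBITRARY COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $\theta$ is observed through $y=P(H\theta+\eta)+w$. The filter $P$ is to be chosen, subject to $\operatorname{tr}(PP^*)\le p$, so that the best affine estimate of $\theta$ has the least mean-square error. Earlier solutions require special relations among $H$ and the covariances. We assume only that $\theta$, $\eta$, and $w$ are uncorrelated and that the covariances of $\theta$ and $w$ are positive definite. A deterministic algorithm is given whose filter obeys the power constraint and has error within an absolute constant factor of the minimum. The factor is very large, but it is independent of the dimensions, the power, and all condition numbers. The algorithm uses polynomially many arithmetic operations, eigendecompositions, and semidefinite programs, each regarded as exact. The problem is reduced to the choice of a nested family of subspaces. We show that the basic semidefinite relaxation of this choice has a worst-case gap of logarithmic order, and we remove the logarithm by means of new valid inequalities. We also show that attaining the exact minimum is NP-hard, even with exponentially more power.

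**Key words.** linear Bayesian estimation, mean-square error, colored noise, approximation algorithm, flag manifold, semidefinite programming

**AMS subject classifications.** 60G35, 93E10, 90C22, 68W25

## 1. Introduction

Consider the observation

$$y=P(H\theta+\eta)+w, \tag{1.1}$$

in which $H\in\mathbb C^{n\times l}$ is given and $P\in\mathbb C^{m\times n}$ is to be designed. The random vectors $\theta$, $\eta$, and $w$ are uncorrelated, with covariances $T^{-1}\succ0$, $N\succeq0$, and $W\succ0$. Their means play no role and are taken to be zero. Choosing the filter that minimizes the error of the best affine estimate, under a power budget $p>0$, leads to the problem

$$\min_P\ f(P):=\operatorname{tr}\big((PH)^*(W+PNP^*)^{-1}PH+T\big)^{-1}\quad\text{subject to}\quad\operatorname{tr}(PP^*)\le p. \tag{1.2}$$

Hager and Luo [8] formulate (1.2) and describe its role in sensor fusion, CDMA sequence design, and channel estimation. A positive definite weight in the error or in the power constraint can be absorbed into the data, so the weighted problems are included.

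The known solutions rest on diagonalization. The papers [7, 12] treat $N=0$, with $T=I$ and $H=I$, respectively. In [8], $N$ is a multiple of $I$, and again $T=I$ or $H=I$; the optimal filter is described by singular vectors of the data, water filling, and a permutation. Katselis et al. [10] obtain closed forms for weighted training design when certain covariance and weight matrices match, and they turn to numerical methods otherwise. Classical transceiver design [11, 14] constrains the power of the transmitted signal, and whitening that signal makes the problem diagonal. In (1.2), on the other hand, three unrelated Hermitian forms act on the input of the filter: the covariance of the measurement, its relevance to $\theta$, and the power. They need not have a common diagonalizing basis. We know of no earlier efficient method for (1.2) whose loss is bounded by an absolute constant.

This paper gives such a method. Put

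$$K=HT^{-1}H^*+N,\qquad G=HT^{-1},\qquad f_\infty=\operatorname{tr}(T^{-1}-G^*K^\dagger G).$$

The number $f_\infty\ge0$ is the error of the best affine estimate from $H\theta+\eta$ itself, so no filter can remove it. Let $e(P)=f(P)-f_\infty$, and let $e_*(p)$ be its minimum under the power constraint. Our main result (Theorem 5.2) computes a filter with

$$\operatorname{tr}(PP^*)\le p\qquad\text{and}\qquad e(P)\le C\,e_*(p), \tag{1.3}$$

where $C$ is an absolute constant. The same ratio then holds for $f$. The proof gives $C=10^{47}$. Its content is that no loss depending on the data is necessary; we do not propose the algorithm for practical use.

For general data, the permutation of [8] is replaced by a *flag*, that is, a sequence $Q_1\preceq\cdots\preceq Q_q$ of orthogonal projectors. The core of (1.2) turns out to be

$$\min_Q\ c(Q):=\sum_{t=1}^q\operatorname{tr}(\Delta_tQ_t)\quad\text{subject to}\quad Q\text{ a flag in }\mathbb C^l,\quad\operatorname{rank}Q_t=k_t, \tag{1.4}$$

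where $\Delta_t\succeq0$ and $0\le k_1\le\cdots\le k_q\le l$. Replacing the projectors by positive semidefinite contractions gives the basic semidefinite relaxation, which is a form of the one studied by Gilman, Burer, and Balzano [6]. Its worst-case gap has order $\log l$ (Theorem 6.1), so it cannot certify a constant ratio. Nevertheless, (1.4) also admits a constant-factor approximation (Corollary 6.2).

Related work on orthogonality constraints gives approximation ratios for *maximization* [4] and exactness under a spectral gap condition [16]. Neither bounds the ratio for a minimum that may be arbitrarily small relative to the data. For several sensors with separate filters, NP-hardness appears in [13]. Theorem 7.1 concerns a single unstructured filter, and it shows that extra power cannot substitute for the loss in (1.3).

Several ideas are borrowed. The inequality behind Lemma 2.1 is the factorization formula for weighted nuclear norms [9]. When all $\Delta_t$ are diagonal, (1.4) is a scheduling problem. Our strategy of fixing the large part of a fractional solution and generating inequalities for the remainder follows the use of knapsack-cover inequalities in [3, 1]. The proof that our inequalities are valid combines Cwikel's splitting of singular values [5] with a dyadic decomposition in the manner of Peller's theory of Hankel operators [15]. Nested subspaces obtained from inertia, as in Lemma 4.1, occur in [17].

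Section 2 reduces (1.2) to a problem about flags. Section 3 proves the valid inequalities, and section 4 shows how to round a point that satisfies them. The algorithm is assembled in section 5. Sections 6 and 7 treat the basic relaxation and hardness. One norm estimate is deferred to the Appendix.

**Notation.** The eigenvalues of $W$ are $\omega_1\le\cdots\le\omega_m$. For Hermitian $A$, $\lambda_i(A)$ is the $i$th largest eigenvalue and $\nu_\tau(A)$ is the number of eigenvalues greater than $\tau$. We write $A^\dagger$ for the pseudoinverse, $E^\perp=I-E$ for a projector $E$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_r$ for the Schatten $r$-norm. Standard eigenvalue, pinching, and Hölder inequalities can be found in [2]. A *chain* is a sequence $0\preceq Y_1\preceq\cdots\preceq Y_q\preceq I$. The cost $c$ in (1.4) is applied to arbitrary sequences of Hermitian matrices. Pairs $(b,d)$ always satisfy $1\le b\le d\le q$, and intervals of indices consist of integers.

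A *step* is an arithmetic operation, comparison, square root, Hermitian eigendecomposition, or solution of a semidefinite program of polynomial size with bounded feasible set. Steps are regarded as exact. We count steps and do not analyze rounding errors.

## 2. Reduction to flags

For $s\ge0$, define

$$M(s)=G^*K^\dagger(I+sK)^{-1}G.$$

The matrix $M(s)$ is positive semidefinite and nonincreasing in $s$. Diagonalizing $K$ shows that

$$M(s/2)\preceq2M(s),\qquad M(0)\preceq2M(r)\quad\text{if }0\le r\|K\|\le1. \tag{2.1}$$

Let $\bar m=\min\{m,l\}$.

**LEMMA 2.1.** *We have*

$$e_*(p)=\min\sum_{i=1}^l u_i^*M(s_i)u_i, \tag{2.2}$$

*where the minimum is over orthonormal bases $u_1,\dots,u_l$ and numbers $s_1\ge\cdots\ge s_l\ge0$ with $s_i=0$ for $i>\bar m$ and $\sum_{i\le\bar m}\omega_is_i\le p$. Any such basis and numbers yield an explicit feasible filter for which $e(P)$ is at most the sum in (2.2).*

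*Proof.* After a unitary change of $y$, we may take $W=\operatorname{diag}(\omega_i)$. Since $\operatorname{range}G\subset\operatorname{range}K$, completing the square gives

$$\mathbf E\,|u^*\theta-z^*(H\theta+\eta)|^2=u^*(T^{-1}-G^*K^\dagger G)u+\phi(u,z),$$

where $\phi(u,z)=(z-K^\dagger Gu)^*K(z-K^\dagger Gu)$. Moreover,

$$u^*M(s)u=\min_z\{\phi(u,z)+|z|^2/s\}. \tag{2.3}$$

The minimizer is $z=s(I+sK)^{-1}Gu$. For $s=0$, we require $z=0$ and omit the second term.

Given $u_i$ and $s_i$, let $z_i$ be these minimizers. When $z_i\ne0$, let row $i$ of $P$ be $\sqrt{\omega_is_i}\,z_i^*/|z_i|$, and estimate $u_i^*\theta$ by $|z_i|y_i/\sqrt{\omega_is_i}$. The other rows and estimates are zero. The power is at most $p$, and by (2.3) the total error is $f_\infty+\sum_iu_i^*M(s_i)u_i$.

Conversely, let $P$ be feasible, with rows $p_j^*$. Let $Ay$ be the best estimate, where $A$ has columns $a_j$. Let $u_i$ be left singular vectors of $AP$, with singular values $\sigma_1\ge\cdots\ge\sigma_l$, and put $z_i=(AP)^*u_i$. Then $|z_i|=\sigma_i$ and

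$$e(P)=\sum_i\phi(u_i,z_i)+\sum_j\omega_j|a_j|^2.$$

The matrix $\sum_{j\le k}a_jp_j^*$ has rank at most $k$, so

$$\sum_{i>k}\sigma_i\le\Big\|\sum_{j>k}a_jp_j^*\Big\|_1\le\sum_{j>k}|a_j||p_j|.$$

Multiply by $\sqrt{\omega_{k+1}}-\sqrt{\omega_k}$, with $\omega_0=0$, and sum over $0\le k<m$. This gives

$$S:=\sum_{i\le\bar m}\sqrt{\omega_i}\,\sigma_i\le\sum_j\sqrt{\omega_j}\,|a_j||p_j|\le\Big(p\sum_j\omega_j|a_j|^2\Big)^{1/2}.$$

Take $s_i=p\sigma_i/(S\sqrt{\omega_i})$ if $\sigma_i>0$, and $s_i=0$ otherwise. These numbers are feasible, and $\sum_{\sigma_i>0}\sigma_i^2/s_i=S^2/p\le\sum_j\omega_j|a_j|^2$. By (2.3), $e(P)\ge\sum_iu_i^*M(s_i)u_i$. ∎

If $H=0$, every filter is optimal, so assume $H\ne0$. Put $r_0=0$ and $r_t=2^{t-1}/\operatorname{tr}K$ for $t\ge1$. Let $q\ge1$ be the first index with $r_q\ge p/\omega_1$, and define

$$\Delta_t=M(r_{t-1})-M(r_t)\succeq0,\qquad c_0=\operatorname{tr}M(r_q)>0.$$

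By (2.1) and (2.2),

$$c_0\le e_*(p)\le\operatorname{tr}M(0)\le2^qc_0. \tag{2.4}$$

Let $\Omega$ be the piecewise linear function on $[0,\bar m]$ that equals $\omega_1+\cdots+\omega_k$ at each integer $k$. It is convex and increasing. Let $\mathcal C_\beta$ be the convex set of chains satisfying

$$\operatorname{tr}Y_1\ge l-\bar m,\qquad\sum_t(r_t-r_{t-1})\,\Omega(l-\operatorname{tr}Y_t)\le p,\qquad c(Y)\le\beta.$$

**LEMMA 2.2.** *If $\beta\ge2e_*(p)$, then $\mathcal C_\beta$ contains a flag. For any $\beta$, if $Y\in\mathcal C_\beta$ and $R$ is a flag with $\operatorname{rank}R_t\ge\lfloor\operatorname{tr}Y_t+\frac12\rfloor$ for all $t$, then a feasible filter with $e(P)\le2(c_0+c(R))$ can be constructed from $R$.*

*Proof.* Suppose that $s_1\ge\cdots\ge s_l$ belong to $\{r_0,\dots,r_q\}$ and vanish for $i>\bar m$. Let $Q_t$ project onto the span of those $u_i$ for which $s_i<r_t$. Telescoping gives

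$$\sum_iu_i^*M(s_i)u_i=c_0+c(Q),\qquad\sum_{i\le\bar m}\omega_is_i=\sum_t(r_t-r_{t-1})\,\Omega(l-\operatorname{rank}Q_t). \tag{2.5}$$

Every flag with $\operatorname{rank}Q_1\ge l-\bar m$ arises in this way.

For the first assertion, take a minimizer in (2.2) and round each $s_i$ down to the grid. By (2.1), the objective at most doubles.

For the second, put $k_t=\lfloor\operatorname{tr}Y_t+\frac12\rfloor\ge l-\bar m$. The linear interpolation defining $\Omega(l-\operatorname{tr}Y_t)$ gives weight at least $\frac12$ to $\Omega(l-k_t)$. Hence the power in (2.5) for $R$ is at most $2p$. Halve every $s_i$, and apply (2.1) and Lemma 2.1. ∎

## 3. Valid inequalities for flags

Throughout this section, $Q$ is a flag, $I\succeq\Phi_1\succeq\cdots\succeq\Phi_q\succeq0$, and

$$\kappa=10^{-11}.$$

The next lemma is the source of the constant ratio. It bounds a weighted count of large eigenvalues by one trace, with no dependence on $l$ or $q$.

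**LEMMA 3.1.** *Let $z_1,\dots,z_q\ge0$. Suppose that $A\succ0$ satisfies*

$$(z_b+\cdots+z_d)\,x^*\Phi_dx\le x^*Ax\qquad\text{for all }b\le d\text{ and }x\in\operatorname{range}Q_b. \tag{3.1}$$

*Then $\operatorname{tr}A\ge\kappa\sum_tz_t\,\nu_{1/4}(Q_t\Phi_tQ_t)$.*

*Proof.* Set $\Phi_0=I$ and $\Phi_{q+1}=0$. Let $V$ be the isometry obtained by stacking the blocks $(\Phi_{t-1}-\Phi_t)^{1/2}$, $1\le t\le q+1$. If $\hat E_t$ projects onto the first $t$ blocks, then $\Phi_t=V^*\hat E_t^\perp V$.

Put $\zeta_t=z_1+\cdots+z_t$, with $\zeta_0=0$. For real $\xi$, let $Q(\xi)=Q_t$ on $[\zeta_{t-1},\zeta_t)$, with $Q(\xi)=0$ for $\xi<0$ and $Q(\xi)=I$ for $\xi\ge\zeta_q$. This is the distribution function of a projection-valued measure with finitely many atoms. Denote the measure of a set $J$ by $Q(J)$. Define $\hat E(\xi)$ and $\hat E(J)$ in the same way, and put

$$Z(\xi)=\hat E(\xi)^\perp VQ(\xi).$$

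The sum in the lemma is the integral over $\xi$ of the number of singular values of $Z(\xi)$ that exceed $\frac12$.

Factor $A=F^*F$, with $F$ upper triangular in an orthonormal basis adapted to $Q$. Both $F$ and $F^{-1}$ preserve the range of every $Q(\xi)$. Set $B=VF^{-1}$. By (3.1),

$$\|\hat E(\xi')^\perp BQ(\xi)\|\le(\xi'-\xi)^{-1/2}\qquad(\xi<\xi'). \tag{3.2}$$

We now decompose $B$ by scale. Let $L$ range over the integer powers of $2$, and call $J=[2jL,(2j+4)L)$, $j\in\mathbb Z$, a *window of scale $L$*. Denote its quarters, from left to right, by $J_1,\dots,J_4$. The rectangles $J_1\times J_3$, $J_1\times J_4$, and $J_2\times J_4$, taken over all windows, partition the half-plane $\{\xi<\xi'\}$. Indeed, a pair determines the largest $L$ for which its dyadic intervals of length $L$ are neither equal nor adjacent, and the parents of these two intervals form the window. Define

$$B_J=\hat E(J_3)BQ(J_1)+\hat E(J_4)BQ(J_1)+\hat E(J_4)BQ(J_2).$$

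Only finitely many $B_J$ are nonzero. We have $B_J=\hat E(J)B_JQ(J)$, and (3.2) gives $\|B_J\|\le3L^{-1/2}$.

Since $V=BF$ and $FQ(\xi)=Q(\xi)FQ(\xi)$,

$$Z(\xi)=\sum_J\hat E(\xi)^\perp B_JQ(\xi)FQ(\xi)=\sum_{J\ni\xi}\hat E(\xi)^\perp B_JFQ(J)Q(\xi). \tag{3.3}$$

To justify the second equality, note that a window not containing $\xi$ contributes zero. Also, the spectral subspace of $Q$ to the left of $J$ is preserved by $F$ and annihilated by $B_J$.

Let $\sigma_i$ be the singular values of $F$, so that $\sum_i\sigma_i^2=\operatorname{tr}A$. Use the singular value decomposition to write $F=F_L'+F_L''$, where $F_L'$ retains the singular values greater than $\sqrt L$. Fix a parity of $j$. The windows of this parity and of any one scale partition the line. Let $Z'(\xi)$ and $Z''(\xi)$ be the parts of (3.3) obtained from these windows when $F$ is replaced, at scale $L$, by $F_L'$ and $F_L''$, respectively.

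The triangle inequality and pinching give

$$\int\|Z'(\xi)\|_1\,d\xi\le\sum_L4L\cdot3L^{-1/2}\|F_L'\|_1=12\sum_i\sigma_i\sum_{L<\sigma_i^2}\sqrt L\le41\operatorname{tr}A. \tag{3.4}$$

For the other part, put $\Gamma_J=B_JF_L''Q(J)$ and $a_L=4L\sum_J\|\Gamma_J\|_4^4$, where $J$ runs over the chosen windows of scale $L$. Pinching gives $a_L\le324L^{-1}\|F_L''\|_4^4$, and therefore

$$\sum_La_L\le324\sum_i\sigma_i^4\sum_{L\ge\sigma_i^2}L^{-1}\le648\operatorname{tr}A. \tag{3.5}$$

The Appendix proves that

$$\int\|Z''(\xi)\|_4^4\,d\xi\le24^3\sum_La_L. \tag{3.6}$$

Taking both parities, $Z(\xi)$ is a sum of four matrices. The number of its singular values above $\frac12$ is at most the total number of their singular values above $\frac18$. For each summand, that number is bounded both by $8\|\cdot\|_1$ and by $8^4\|\cdot\|_4^4$. The required integral is thus at most

$$2(8\cdot41+8^4\cdot24^3\cdot648)\operatorname{tr}A\le10^{11}\operatorname{tr}A.\qquad∎$$

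We will use the dual form of this estimate.

**LEMMA 3.2.** *There are matrices $X_{bd}\succeq0$ such that, for every $t$,*

$$\sum_{(b,d):\,b\le t}X_{bd}\preceq Q_t,\qquad\sum_{(b,d):\,b\le t\le d}\operatorname{tr}(\Phi_dX_{bd})\ge\kappa\,\nu_{1/4}(Q_t\Phi_tQ_t).$$

*Proof.* Let $\mathcal X$ be the compact convex set of families with $X_{bd}=Q_bX_{bd}Q_b\succeq0$ and $\sum X_{bd}\preceq I$. Every such family satisfies the first inequality. For $z\ge0$, consider

$$\max_{X\in\mathcal X}\ \sum_{b\le d}(z_b+\cdots+z_d)\operatorname{tr}(\Phi_dX_{bd}).$$

This program is strictly feasible when $X_{bd}$ is regarded as an operator on the range of $Q_b$. By semidefinite duality, its value is the infimum of $\operatorname{tr}A$ over $A\succ0$ satisfying (3.1). Lemma 3.1 bounds the value below by $\kappa\sum_tz_t\nu_{1/4}(Q_t\Phi_tQ_t)$. The minimax theorem, with $z$ in the unit simplex, now gives one $X\in\mathcal X$ that satisfies the second inequality for all $t$. ∎

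## 4. Rounding a chain

We first extract flags from increasing sequences of matrices.

**LEMMA 4.1.** *Given $0\preceq S_1\preceq\cdots\preceq S_q$ and $\tau>0$, one can compute a flag $R$ with*

$$\operatorname{rank}R_t=\nu_\tau(S_t),\qquad\tau R_t\preceq S_t.$$

*Proof.* On the range of $S_t$, the Hermitian form $h_t(x)=|x|^2-\tau x^*S_t^\dagger x$ has positive index $\nu_\tau(S_t)$. The ranges are nested. Since $x^*S_t^\dagger x=\max_y(2\operatorname{Re}y^*x-y^*S_ty)$ on the range, we have $h_{t+1}\ge h_t$ there.

A subspace on which $h_t$ is positive definite is therefore positive definite for $h_{t+1}$. Extend it to a maximal such subspace by diagonalizing $h_{t+1}$ on its $h_{t+1}$-orthogonal complement. This produces a flag with the stated ranks. For any $y$ and $x=R_ty$,

$$|x|^4=|y^*x|^2\le(y^*S_ty)(x^*S_t^\dagger x)\le\tau^{-1}(y^*S_ty)|x|^2,$$

which proves $\tau R_t\preceq S_t$. ∎

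For $A\succeq0$ and a projector $E$, we use the elementary inequalities

$$A\preceq2EAE+2E^\perp AE^\perp,\qquad E^\perp AE^\perp\preceq2A+2EAE. \tag{4.1}$$

Fix the constants

$$\gamma=\kappa/4,\qquad\varepsilon=\gamma/100,\qquad\tau=10^{-4}\varepsilon^2.$$

Let $Y$ be a chain, and let $E$ be the flag obtained from $Y$ by Lemma 4.1 at threshold $\frac14$. Define

$$k_t=\lfloor\operatorname{tr}Y_t+\tfrac12\rfloor,\qquad D_t=k_t-\operatorname{rank}E_t,$$

$$\Sigma_t=E_t^\perp Y_tE_t^\perp,\qquad\Phi_t=E_t^\perp(I+\Sigma_t/\varepsilon)^{-1}E_t^\perp.$$

Thus $D_t$ is the number of dimensions still missing at index $t$. By (4.1),

$$c(E)\le4c(Y),\qquad c(\Sigma)\le10c(Y). \tag{4.2}$$

Let $\Lambda_t$ be the spectral projector of $\Sigma_t$ for the eigenvalues greater than $\varepsilon$. Put

$$\Pi_t=E_t+\Lambda_t,\qquad\mathcal T=\{t:\operatorname{rank}\Lambda_t<D_t\}.$$

Finally, for any chain $Y'$, define

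$$\rho_t(Y')=\operatorname{tr}Y_t'-\sum_i\min\{1,2\lambda_i(\Pi_tY_t'\Pi_t)\}.$$

**LEMMA 4.2.** *The following statements hold.*

(i) *$I\succeq\Phi_1\succeq\cdots\succeq\Phi_q$, and $\frac12\Pi_t^\perp\preceq\Phi_t\preceq E_t^\perp$.*

(ii) *Every flag $Q$ satisfies $\rho_t(Q)\le\nu_{1/4}(Q_t\Phi_tQ_t)$.*

(iii) *$\rho_t(Y)\ge D_t/2$ for $t\in\mathcal T$.*

*Proof.* Block inversion gives $\Phi_t=\lim_{s\to\infty}(I+sE_t+Y_t/\varepsilon)^{-1}$, which is nonincreasing in $t$. The remaining bounds in (i) follow by diagonalizing $\Sigma_t$.

The matrices $\Pi_tQ_t\Pi_t$ and $Q_t\Pi_tQ_t$ have the same nonzero eigenvalues. Hence $\rho_t(Q)$ is at most $\operatorname{rank}Q_t$ minus the number of these eigenvalues that are at least $\frac12$. This difference equals $\nu_{1/2}(Q_t\Pi_t^\perp Q_t)$, and (ii) follows from (i).

For (iii), put $j=\operatorname{rank}E_t$. We have $\operatorname{rank}\Pi_t\le j+D_t-1$, and $\lambda_i(\Pi_tY_t\Pi_t)\le\lambda_i(Y_t)\le\frac14$ for $i>j$. Therefore

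$$\rho_t(Y)\ge k_t-\tfrac12-j-\tfrac12(D_t-1)=D_t/2.\qquad∎$$

The next lemma supplies the missing dimensions. Its proof solves a sequence of interval covering problems.

**LEMMA 4.3.** *Suppose that matrices $X_{bd}\succeq0$ satisfy, for every $t\in\mathcal T$,*

$$\sum_{b\le t\le d}X_{bd}\preceq Y_t+\varepsilon I,\qquad\sum_{b\le t\le d}\operatorname{tr}(\Phi_dX_{bd})\ge\gamma D_t. \tag{4.3}$$

*For every $t$, put $U_t=E_t^\perp\big(\sum_{(b,d):\,b\le t}X_{bd}\big)E_t^\perp$. In a number of steps polynomial in $l$ and $q$, one can compute a flag $R$ with $\operatorname{rank}R_t\ge k_t$ for all $t$ and*

$$c(R)\le\frac{100}{\gamma\tau}\big(c(Y)+c(U)\big).$$

*Proof.* **Part 1: weighted intervals.** Write each $X_{bd}$ as a sum of at most $l$ matrices $xx^*$, and discard those with $x^*\Phi_dx=0$. For each remaining $x$, the function $g(t)=|E_t^\perp x|^2$ is nonincreasing, and $g(d)\ge x^*\Phi_dx>0$.

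Divide $[b,d]$, from left to right, into maximal intervals on which $g$ stays at least half of its value at the left endpoint. Each such interval $I_\alpha$, with left endpoint $a_\alpha$, defines an *item* $\alpha$. Its unit vector, weight, and price are

$$v_\alpha=\frac{E_{a_\alpha}^\perp x}{\sqrt{g(a_\alpha)}},\qquad\mu_\alpha=x^*\Phi_dx,\qquad\pi_\alpha=\sum_{t\ge a_\alpha}v_\alpha^*E_t^\perp\Delta_tE_t^\perp v_\alpha.$$

For $t\ge a_\alpha$, we have $E_t^\perp v_\alpha=E_t^\perp x/\sqrt{g(a_\alpha)}$. For a fixed $x$, the ratios $\mu_\alpha/g(a_\alpha)$ sum to at most $2$, since $g$ at least halves between successive left endpoints. Consequently,

$$|E_t^\perp v_\alpha|^2\ge\tfrac12\quad(t\in I_\alpha),\qquad\sum_\alpha\mu_\alpha\pi_\alpha\le2c(U). \tag{4.4}$$

The *load* of a family of weights at $t$ is the total weight of the items whose intervals contain $t$. By (4.3), the load of $\mu$ at $t\in\mathcal T$ is at least $\gamma D_t$.

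**Part 2: separation by the size of $D_t$.** For $0\le h\le\lceil\log_2l\rceil$, put

$$\mathcal T_h=\{t\in\mathcal T:2^{h-1}<D_t\le2^h\},\qquad L_h=\gamma2^h/6.$$

We construct nonnegative weights $\mu^h$ with $\sum_h\mu^h\le\mu$, such that the load of $\mu^h$ is at least $L_h$ on $\mathcal T_h$ and at most $2L_h$ everywhere.

Proceed in increasing order of $h$. The weights not yet used have load at least $3L_h-\sum_{h'<h}2L_{h'}\ge L_h$ on $\mathcal T_h$. Starting from them, reduce each weight in turn as far as this lower bound allows, and call the result $\mu^h$. Every item with positive weight now contains a *tight* point, that is, a point of $\mathcal T_h$ with load exactly $L_h$. If such an item contains $t$, it contains the nearest tight point on the left of $t$ or the nearest one on the right, where $t$ itself is allowed. The load at $t$ is therefore at most $2L_h$.

**Part 3: selection of items.** Treat each $h$ separately. Start with $S_t=E_t$, and perform $n_h=2^{h+1}$ rounds. At the start of a round, call $t\in\mathcal T_h$ *open* if $\nu_\tau(S_t)<k_t$. Call an item $\alpha$ *usable* at $t\in I_\alpha$ if

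$$\tau v_\alpha^*(S_t+\tau I)^{-1}v_\alpha\ge\varepsilon/8. \tag{4.5}$$

Select a set of items of least total price that contains a usable item at every open index. For each selected item, add $v_\alpha v_\alpha^*$ to $S_t$ for all $t\ge a_\alpha$. The sequence $S_t$ remains increasing in $t$, so the indices at which an item is usable always form an interval.

We claim that the items usable at an open index $t$ have $\mu^h$-weight at least $L_h/2$. Suppress the subscript $t$, and put $j=\operatorname{rank}E$. Let $B$ be the spectral projector of $S$ for the eigenvalues greater than $\tau$. Then $\operatorname{rank}B<j+D$. Since $S\succeq E$, we also have $\|B^\perp E\|^2\le\tau$.

It follows that $BEB$ has $j$ eigenvalues at least $1-\tau$. Thus $BE^\perp B$ has fewer than $D$ eigenvalues greater than $\tau$, and so does $E^\perp BE^\perp$. Let $\Theta$ be the corresponding spectral projector of $E^\perp BE^\perp$. Let $\Xi$ project onto the sum of the ranges of $\Lambda$ and $\Theta$, and put $\Xi_0=\Xi-\Lambda$. Both $\Lambda$ and $\Xi_0$ have rank less than $D$.

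Consider an item containing $t$, and let $x$ be the vector from which it arose. Put $w=E^\perp x$, and call the item *bad* if $|\Xi^\perp w|^2<\varepsilon|w|^2$. Since $\Phi_d\preceq\Phi_t$ and $\Lambda$ commutes with $\Phi=\Phi_t$, a bad item satisfies

$$\mu_\alpha\le w^*\Phi w\le w^*\Lambda\Phi w+|\Xi_0w|^2+|\Xi^\perp w|^2\le w^*\Lambda\Phi w+|\Xi_0w|^2+2\varepsilon|\Xi w|^2.$$

Each $x$ gives at most one item containing $t$. By (4.3), the matrices $ww^*$ therefore sum to at most $\Sigma+\varepsilon E^\perp$. Now use

$$\Phi(\Sigma+\varepsilon E^\perp)=\varepsilon E^\perp,\qquad\Xi_0\Sigma\Xi_0\preceq\varepsilon I,\qquad\Sigma\preceq I.$$

Summed over the bad items, the three terms are at most $\varepsilon D$, $2\varepsilon D$, and $4\varepsilon D$. Their total is $7\varepsilon D\le L_h/2$.

If the item is not bad, (4.4) gives $|\Theta^\perp E^\perp v_\alpha|^2\ge\varepsilon/2$. Since $E^\perp BE^\perp\preceq\Theta+\tau I$, we obtain $|B^\perp E^\perp v_\alpha|^2\ge\varepsilon/2-\tau$. Hence

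$$|B^\perp v_\alpha|\ge\sqrt{\varepsilon/2-\tau}-\sqrt\tau\ge\sqrt\varepsilon/2.$$

This implies (4.5), because $\tau(S+\tau I)^{-1}\succeq\frac12B^\perp$. The claim is proved.

By the claim, $2\mu^h/L_h$ is a fractional cover of the open indices by intervals of usability. Interval matrices are totally unimodular, so the least price of an integral cover is at most $(2/L_h)\sum_\alpha\mu_\alpha^h\pi_\alpha$. Such a cover can be found by dynamic programming. Summing over the rounds and over $h$, and using (4.4), the total price of all selections is at most

$$\frac{24}{\gamma}\sum_\alpha\mu_\alpha\pi_\alpha\le\frac{48}{\gamma}\,c(U). \tag{4.6}$$

**Part 4: no index stays open.** Suppose that $t\in\mathcal T_h$ is open after the last round. It was then open in every round. From round $i$, choose a selected vector $v_i$ that was usable at $t$, and put $A_i=E_t+\sum_{s\le i}v_sv_s^*$. At the start of round $i$, we had $A_{i-1}\preceq S_t$. The rank-one determinant formula and (4.5) give

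$$\frac{\det(A_{n_h}+\tau I)}{\det(E_t+\tau I)}\ge\Big(\frac{\varepsilon}{8\tau}\Big)^{n_h}. \tag{4.7}$$

Let $j=\operatorname{rank}E_t$ and $\delta_i=\lambda_i(A_{n_h})-\lambda_i(E_t)$. These numbers are nonnegative, sum to $n_h$, and vanish for $i>j+n_h$. Since $t$ is open, fewer than $D_t\le n_h/2$ indices $i>j$ have $\delta_i>\tau$.

In the ratio (4.7), an index $i\le j$ contributes a factor at most $\exp(\delta_i)$. An index $i>j$ contributes at most $\exp(\delta_i)/\tau$ if $\delta_i>\tau$, and at most $2$ otherwise. The ratio is thus at most $(2\exp(1)/\sqrt\tau)^{n_h}$. Together with (4.7), this gives $100=\varepsilon/\sqrt\tau\le16\exp(1)$, a contradiction.

**Part 5: the flag.** Let

$$\bar S_t=E_t+Y_t+\sum_{\alpha\text{ selected},\ a_\alpha\le t}v_\alpha v_\alpha^*,$$

counting the selections for all $h$ with multiplicity. Part 4 gives $\nu_\tau(\bar S_t)\ge k_t$ for $t\in\mathcal T$. For the other indices, (4.1) gives $E_t+\Sigma_t\preceq3\bar S_t$, whence

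$$\nu_\tau(\bar S_t)\ge\operatorname{rank}E_t+\operatorname{rank}\Lambda_t\ge k_t.$$

Apply Lemma 4.1 to $\bar S$ at threshold $\tau$. The resulting flag has the required ranks, and by (4.1),

$$R_t\preceq2E_t+\frac2\tau E_t^\perp\bar S_tE_t^\perp.$$

Finally, (4.2) and (4.6) yield

$$c(R)\le8c(Y)+\frac2\tau\Big(10c(Y)+\frac{48}\gamma c(U)\Big),$$

which implies the stated bound. ∎

## 5. The algorithm

Given a chain $Y$, construct $\Phi_t$ and $\rho_t$ as in section 4. Let $\mathcal K(Y)$ be the set of chains $Y'$ for which there exist $X_{bd}\succeq0$ such that, for every $t$,

$$\sum_{(b,d):\,b\le t}X_{bd}\preceq Y_t',\qquad\sum_{b\le t\le d}\operatorname{tr}(\Phi_dX_{bd})\ge\kappa\,\rho_t(Y'). \tag{5.1}$$

For $A\succeq0$, we have

$$\sum_i\min\{1,\lambda_i(A)\}=\max\{\operatorname{tr}S:0\preceq S\preceq I,\ S\preceq A\}.$$

Hence $\mathcal K(Y)$ is compact and convex, with a bounded semidefinite description of polynomial size. By Lemmas 3.2 and 4.2, **every flag belongs to $\mathcal K(Y)$**.

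**THEOREM 5.1.** *Let $\Delta_t\succeq0$. Let $\mathcal C$ be a convex set of chains with a bounded semidefinite description of polynomial size, and suppose that $c\le\beta$ on $\mathcal C$. In a number of steps polynomial in $l$ and $q$, one can either conclude that $\mathcal C$ contains no flag, or compute $Y\in\mathcal C$ and a flag $R$ such that*

$$\operatorname{rank}R_t\ge\lfloor\operatorname{tr}Y_t+\tfrac12\rfloor\quad\text{for all }t,\qquad c(R)\le10^{46}\beta.$$

*Proof.* Measure distances between chains by the norm $(\sum_t\|Y_t\|_2^2)^{1/2}$, and put $\delta=\varepsilon/l$. Start with any $Y\in\mathcal C$. Compute the point $Y'$ of $\mathcal C\cap\mathcal K(Y)$ nearest to $Y$, together with matrices satisfying (5.1). If either $\mathcal C$ or this intersection is empty, then $\mathcal C$ contains no flag. If the distance from $Y$ to $Y'$ exceeds $\delta$, replace $Y$ by $Y'$ and repeat.

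A flag $Q\in\mathcal C$ lies in every set onto which we project. Each replacement therefore decreases the squared distance to $Q$ by more than $\delta^2$. That squared distance is initially at most $ql$. After $ql/\delta^2$ replacements, we may conclude that $\mathcal C$ contains no flag.

In the remaining case, we reach a pair with $\|Y_t-Y_t'\|\le\delta$ for all $t$. The first inequality in (4.3) follows from (5.1). For $t\in\mathcal T$, Weyl's inequality and Lemma 4.2(iii) give

$$\rho_t(Y')\ge\rho_t(Y)-3l\delta\ge D_t/2-3\varepsilon\ge D_t/4.$$

So the second inequality in (4.3) holds as well. Since $U_t\preceq E_t^\perp Y_t'E_t^\perp$, (4.1) and (4.2) give $c(U)\le2c(Y')+2c(E)\le10\beta$. Lemma 4.3 produces the required flag, with

$$c(R)\le\frac{1100}{\gamma\tau}\,\beta\le10^{46}\beta.\qquad∎$$

We can now prove the main result.

**THEOREM 5.2.** *Let $H$ be arbitrary, $T\succ0$, $N\succeq0$, $W\succ0$, and $p>0$. There is a deterministic algorithm that computes a filter $P$ with*

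$$\operatorname{tr}(PP^*)\le p,\qquad f(P)-f_\infty\le10^{47}\Big(\min_{\operatorname{tr}(\tilde P\tilde P^*)\le p}f(\tilde P)-f_\infty\Big).$$

*The number of steps is polynomial in $l$, $m$, $n$, and $\log(2+p\operatorname{tr}K/\omega_1)$. In particular, $f(P)$ is within the same factor of the minimum in (1.2).*

*Proof.* We may assume $H\ne0$. Apply Theorem 5.1 to $\mathcal C_\beta$ for $\beta=c_0,2c_0,4c_0,\dots$, and stop when it returns a flag $R$. By Lemma 2.2 and (2.4), this happens after at most $q+2$ trials and with $\beta\le4e_*(p)$. Lemma 2.2 then gives a feasible filter with

$$e(P)\le2(c_0+10^{46}\beta)\le10^{47}e_*(p).$$

The step count follows because $q=O(\log(2+p\operatorname{tr}K/\omega_1))$. The last assertion follows from $f_\infty\ge0$. ∎

## 6. The basic relaxation

The basic relaxation of (1.4) minimizes $c(Y)$ over chains with $\operatorname{tr}Y_t\ge k_t$. Requiring equality gives the same value: join $0,Y_1,\dots,Y_q$ by line segments, and take the points of this path with traces $k_1,\dots,k_q$. Likewise, a flag whose ranks are at least $k_t$ contains a subflag with ranks exactly $k_t$ and no greater cost.

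The next theorem shows that this relaxation needs to be strengthened, as in (5.1), to certify a constant ratio.

**THEOREM 6.1.** *Let $v$ be the value of (1.4) and $v_0$ the value of its basic relaxation. There is an absolute constant $C'$ such that $v\le C'\log(2l)\,v_0$. For every $q\ge2$, there is an instance with $l=q2^{q+1}$ and $v\ge(q/4)v_0>0$.*

*Proof.* Let $Y$ solve the relaxation, put $Y_0=0$, and use the notation of section 4 for this chain. Write each $Y_b-Y_{b-1}$ as a sum of matrices $xx^*$.

For each such $x$, the indices $t\ge b$ with $x^*\Phi_tx\ge|x|^2/(8l)$ form an interval, possibly empty. Divide it, from left to right, into maximal intervals $[a,d]$ on which $x^*\Phi_tx$ stays at least half of its initial value. There are at most $4+\log_2l$ of them. Starting from $X=0$, add $xx^*$ to $X_{ad}$ for each one.

The first inequality in (4.3) is immediate, and $U_t\preceq(4+\log_2l)\Sigma_t$. For $t\in\mathcal T$, Lemma 4.2 gives

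$$\operatorname{tr}(\Phi_tY_t)\ge\tfrac12\operatorname{tr}(\Pi_t^\perp Y_t)\ge\tfrac12\rho_t(Y)\ge D_t/4.$$

Consequently,

$$\sum_{a\le t\le d}\operatorname{tr}(\Phi_dX_{ad})\ge\tfrac12\Big(\operatorname{tr}(\Phi_tY_t)-\frac{\operatorname{tr}Y_t}{8l}\Big)\ge\frac{D_t}{16}\ge\gamma D_t.$$

Lemma 4.3 and (4.2) prove the upper bound.

For the example, let $e_1,\dots,e_q$ be the standard basis of $\mathbb C^q$. Define unit vectors $g_q=e_q$ and $g_t=(e_t+g_{t+1})/\sqrt2$ for $t<q$. Put $D=2^{q+1}$ and

$$Y_t=\Big(\sum_{i<t}e_ie_i^*+\frac{g_tg_t^*}{1+2^t}\Big)\otimes I_D,\qquad k_t=(t-1)D+2^{q-t}.$$

A $2\times2$ calculation in the orthonormal pair $e_t,g_{t+1}$ shows that $Y_t\preceq Y_{t+1}$. Also, $\operatorname{tr}Y_t\ge k_t$. For $t<q$, let $\Delta_t$ be $\lambda$ times the projector onto $\ker Y_t$, and let $\Delta_q=e_qe_q^*\otimes I_D$. Then $v_0\le c(Y)<2$ for every $\lambda>0$. Moreover, $v_0>0$, since $k_q>\dim\ker\Delta_q$.

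Suppose that a flag with ranks $k_t$ satisfies $\operatorname{range}Q_t\subset\operatorname{range}Y_t$ for all $t<q$; for $t=q$ this inclusion is automatic. Then $\operatorname{range}Q_t$ meets $g_t\otimes\mathbb C^D$ in dimension at least $2^{q-t}$. On that intersection, $x^*\Delta_qx=2^{t-q}|x|^2$. Thus

$$\lambda_{2^j}(Q_q\Delta_qQ_q)\ge2^{-j}\qquad(0\le j<q),$$

and $\operatorname{tr}(\Delta_qQ_q)\ge(q+1)/2$. By compactness, $v\ge q/2$ for all sufficiently large $\lambda$. ∎

**COROLLARY 6.2.** *For any $\Delta_t\succeq0$, a feasible flag for (1.4) with cost at most $10^{47}v$ can be computed in a number of steps polynomial in $l$ and $q$.*

*Proof.* Apply Theorem 5.1 to the set of chains with $\operatorname{tr}Y_t\ge k_t$ and $c(Y)\le\beta$, for $\beta=v_0,2v_0,4v_0,\dots$. Theorem 6.1 bounds the number of trials; if $v_0=0$, then $v=0$ and the first trial succeeds. At the first success, $\beta\le2v$. Pass to a subflag with the prescribed ranks. ∎

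## 7. Hardness with additional power

In communication problems, suboptimality is often measured by the extra power needed to match the optimal error. For (1.2), no bounded guarantee of that kind is possible in polynomial time unless $\mathrm P=\mathrm{NP}$. This section uses the ordinary Turing model.

**THEOREM 7.1.** *Fix a positive integer $a$. Given rational data for (1.2) and a rational number $b$, it is NP-hard to distinguish between*

$$e_*(p)\le b\qquad\text{and}\qquad e_*(2^{l^a}p)\ge b+\frac1{100l^2}.$$

*Proof.* Take a 3-SAT formula in which each clause has three distinct variables. Form a graph with a group of two nodes for each variable, one for each truth value, and a group of three nodes for each clause, one for each literal. Join each literal node to the truth value that falsifies it. Let $q$ be the number of groups, and let $l$ be the number of nodes plus the number of edges.

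Associate with each node the vector in $\mathbb C^l$ that indicates the node and its incident edges. Two such vectors have inner product $1$ if their nodes are adjacent and are orthogonal otherwise. Let $O_i$ be the rational projector onto the span of the vectors in group $i$.

If the formula is satisfiable, one can choose pairwise nonadjacent nodes, one from each group. There are then orthonormal vectors $u_i\in\operatorname{range}O_i$.

Suppose that it is unsatisfiable, and take any unit vectors $y_i\in\operatorname{range}O_i$. In each group, choose a node whose normalized vector has a coefficient of modulus at least $1/\sqrt3$ in $y_i$. Two chosen nodes must be adjacent. At most one edge joins any two groups, so $|y_i^*y_j|\ge1/(3l)$ for some $i\ne j$. A unit vector $u_i$ is within $\sqrt2\,|O_i^\perp u_i|$ of a unit vector in $\operatorname{range}O_i$. Hence all orthonormal $u_1,\dots,u_q$ satisfy

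$$\sum_i|O_i^\perp u_i|^2\ge\frac1{72l^2}.$$

Put $O_{q+1}=0$, $\Delta_t=O_t^\perp+O_{t+1}$, and $k_t=t$. Then $\sum_{t\ge i}\Delta_t=O_i^\perp+(q-i)I$. The value $v$ of (1.4) equals $\binom q2$ in the satisfiable case and is at least $\binom q2+1/(72l^2)$ otherwise. In both cases, $v\le l^2$.

We realize this instance within (1.2). Let $A$ stack the blocks $O_t^\perp$ and $O_{t+1}$ for $t=1,\dots,q$, so that $\|A\|^2\le q$. Set $p=l$ and $p'=2^{l^a}p$, and let $r$ be the least power of $4$ with $r\ge1000l^4p'$. Define

$$K=\bigoplus_{t=1}^qr^{1-2t}I_{2l},\qquad T=I/q,\qquad H=K^{1/2}A/q,\qquad N=K-HT^{-1}H^*\succeq0.$$

With these data,

$$M(s)=\sum_t\frac{\Delta_t}{1+sr^{1-2t}}.$$

Take $m=l$ and $W=\operatorname{diag}(r^{-2g(i)})$, where $g(i)=\min\{q,l-i\}$. All the data are rational and have polynomial length.

For a basis in (2.2), let $Q_t$ project onto its last $t$ vectors. Then $u_i\in\operatorname{range}Q_t$ exactly when $t>g(i)$. The choice $s_i=r^{2g(i)}$ has power $p$, and it multiplies each term with $t\le g(i)$ by at most $1/r$. Therefore

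$$e_*(p)\le v+\frac{ql}r\le v+\frac1{1000l^2}.$$

At power $p'$, every feasible choice has $s_i\le p'r^{2g(i)}$. Keeping only the terms with $t>g(i)$ gives

$$e_*(p')\ge\frac v{1+p'/r}\ge v-\frac1{1000l^2}.$$

The theorem follows with $b=\binom q2+1/(1000l^2)$. ∎

## 8. Conclusions

The filter design problem (1.2) can be approximated within an absolute constant factor without any relation among the observation matrix and the covariances. The algorithm uses polynomially many exact semidefinite and linear algebra steps, and it respects both the power budget and the number of channels. The same guarantee holds for the minimization of positive semidefinite costs over flags, although the basic relaxation of that problem has a logarithmic gap.

The constant obtained here is far too large for numerical work. Theorem 7.1 excludes exact solution unless $\mathrm P=\mathrm{NP}$, but it does not determine the best ratio, and we make no claim about that ratio.

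## 9. Appendix. The fourth-moment estimate

We prove (3.6). All windows have the fixed parity. Recall that $\Gamma_J=\hat E(J)\Gamma_JQ(J)$. Let $\Gamma^L$ be the sum of the $\Gamma_J$ of scale $L$. These windows are disjoint, so $a_L=4L\|\Gamma^L\|_4^4$.

For $\xi$ in the window $J$ of scale $L$, put $Z_L(\xi)=\hat E(\xi)^\perp\Gamma_JQ(\xi)$. Then $Z''=\sum_LZ_L$, and the sum is finite.

Let $L\le L'$, and let $J$ and $J'$ be the windows of these scales that contain $\xi$. Since $\Gamma_{J'}=\Gamma^{L'}Q(J')$, and $\hat E(J)$ commutes with $\hat E(\xi)$, Hölder's inequality gives

$$\|Z_L(\xi)^*Z_{L'}(\xi)\|_2\le\|\Gamma_J\|_4\,\|\hat E(J)\Gamma^{L'}\|_4.$$

Pinching $\Gamma^{L'}(\Gamma^{L'})^*$ shows that $\sum_J\|\hat E(J)\Gamma^{L'}\|_4^4\le\|\Gamma^{L'}\|_4^4$. Integrating over $\xi$ and applying the Cauchy–Schwarz inequality to the sum over $J$, we obtain

$$\int\|Z_L^*Z_{L'}\|_2^2\,d\xi\le4L\,\|\Gamma^L\|_4^2\,\|\Gamma^{L'}\|_4^2=(L/L')^{1/2}(a_La_{L'})^{1/2}. \tag{9.1}$$

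The same bound holds for $Z_LZ_{L'}^*$, with $\Gamma^{L'}Q(J)$ in place of $\hat E(J)\Gamma^{L'}$.

Now take four scales $L_i=2^{h_i}$, and put $g_{ij}=2^{-|h_i-h_j|/4}$. Consider

$$\mathcal I=\int\operatorname{tr}\big(Z_{L_1}^*Z_{L_2}Z_{L_3}^*Z_{L_4}\big)\,d\xi.$$

Pairing the factors as $(1,2),(3,4)$ and using (9.1) gives $|\mathcal I|\le g_{12}g_{34}\prod_ia_{L_i}^{1/4}$. Pairing them cyclically as $(2,3),(4,1)$ gives the same bound with $g_{23}g_{41}$. Taking the geometric mean and then using the arithmetic–geometric mean inequality,

$$|\mathcal I|\le(g_{12}g_{23}g_{34}g_{41})^{1/2}\cdot\tfrac14\sum_{i=1}^4a_{L_i}.$$

In the term containing $a_{L_1}$, bound $g_{41}$ by $1$ and sum successively over $h_4$, $h_3$, and $h_2$. Each summation contributes at most $\sum_{k\in\mathbb Z}2^{-|k|/8}<24$. The other three terms are treated in the same way. Since $\int\|Z''\|_4^4\,d\xi$ is the sum of all the integrals $\mathcal I$, this proves (3.6).

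## REFERENCES

[1] N. Bansal and K. Pruhs, *The geometry of scheduling*, SIAM J. Comput., 43 (2014), pp. 1684–1698.

[2] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[3] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, *Strengthening integrality gaps for capacitated network design and covering problems*, in Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms, 2000, pp. 106–115.

[4] R. Cory-Wright and J. Pauphilet, *Improved approximation algorithms for orthogonally constrained problems using semidefinite optimization*, arXiv:2501.02942, 2025.

[5] M. Cwikel, *Weak type estimates for singular values and the number of bound states of Schrödinger operators*, Ann. of Math., 106 (1977), pp. 93–100.

[6] K. Gilman, S. Burer, and L. Balzano, *A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold*, arXiv:2205.13653, 2022.

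[7] W. W. Hager, Y. Liu, and T. F. Wong, *Optimization of generalized mean square error in signal processing and communication*, Linear Algebra Appl., 416 (2006), pp. 815–834.

[8] W. W. Hager and J. Luo, *Optimization of generalized mean-square error in noisy linear estimation*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 783–804.

[9] J. P. Iglesias, C. Olsson, and M. Valtonen Örnhag, *Accurate optimization of weighted nuclear norm for non-rigid structure from motion*, arXiv:2003.10281, 2020.

[10] D. Katselis, C. R. Rojas, M. Bengtsson, E. Björnson, X. Bombois, N. Shariati, M. Jansson, and H. Hjalmarsson, *Training sequence design for MIMO channels: An application-oriented approach*, EURASIP J. Wireless Commun. Netw., 2013, article 245.

[11] K.-H. Lee and D. P. Petersen, *Optimal linear coding for vector channels*, IEEE Trans. Commun., 24 (1976), pp. 1283–1290.

[12] Y. Liu, T. F. Wong, and W. W. Hager, *Training signal design for estimation of correlated MIMO channels with colored interference*, IEEE Trans. Signal Process., 55 (2007), pp. 1486–1497.

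[13] Z.-Q. Luo, G. B. Giannakis, and S. Zhang, *Optimal linear decentralized estimation in a bandwidth constrained sensor network*, in Proceedings of the IEEE International Symposium on Information Theory, Adelaide, 2005.

[14] D. P. Palomar, J. M. Cioffi, and M. A. Lagunas, *Joint Tx-Rx beamforming design for multicarrier MIMO channels: A unified framework for convex optimization*, IEEE Trans. Signal Process., 51 (2003), pp. 2381–2401.

[15] V. V. Peller, *Hankel Operators and Their Applications*, Springer, New York, 2003.

[16] T. Tang, Y. Khoo, Z. Lai, and L.-H. Lim, *Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time*, arXiv:2611.37748, 2026.

[17] A.-J. van der Veen, *A Schur method for low-rank matrix approximation*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 139–160.
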